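\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,microtype}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\rr}{\mathbb R}
\newcommand{\T}{\top}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal S}

\begin{document}
\title{Solving Non-Monotone Linear-Quadratic Generalized Nash Equilibrium Problems via a Single Convex Quadratic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized Nash equilibrium problems with quadratic costs and shared affine constraints, without assuming monotonicity. For monotone games, Bemporad and Tatarenko showed that the variational equilibria (v-GNEs) are the solutions of one convex quadratic program (QP), whose matrices are fixed and whose vectors are affine in the vectors of the game. We replace monotonicity by a necessary and sufficient condition: such a QP exists if and only if the set of v-GNEs is always convex and the set of data admitting a v-GNE is convex. The QP uses auxiliary variables and reproduces the whole equilibrium set for all real data, including where this set jumps or is unbounded. For rational matrices it can be constructed in polynomial time exactly when an equilibrium can be found in polynomial time. This covers sufficient games of polynomially bounded handicap. The Hessian has rank one, which cannot be reduced in general, and every sufficiently small Tikhonov regularization returns an exact v-GNE.
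\end{abstract}

\section{Introduction}

Generalized Nash equilibrium problems (GNEPs) describe agents who pursue their own objectives while sharing limited resources. In game-theoretic model predictive control (MPC), linear dynamics and quadratic costs lead to a linear-quadratic GNEP (LQ-GNEP) at each sampling time. The matrices of the game stay fixed, while its linear cost terms and right-hand sides move with the state. It is therefore natural to ask for one convex program, prepared from the matrices alone, that returns the equilibria for every value of these vectors.

Bemporad and Tatarenko~\cite[Lemma 3.1]{BT} give such a program for monotone games. They minimize the complementarity gap subject to the remaining Karush--Kuhn--Tucker (KKT) conditions, and monotonicity makes this a convex quadratic program (QP). For linear complementarity problems (LCPs) the argument goes back to Dorn and Cottle~\cite{Dorn,Cottle}. The non-monotone case is left as future work in~\cite{BT}, and the subsequent active-set method~\cite{BT2} also assumes monotonicity.

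Several partial extensions are known. Weighting the complementarity products restores convexity when a positive diagonal scaling makes the LCP matrix monotone~\cite{dKN}. For certain matrices related to $Z$-matrices, one solution can be found by a linear program (LP)~\cite{Man}. For the \emph{sufficient} matrices of Cottle, Pang and Venkateswaran~\cite{CPV}, every stationary point of the gap minimization problem solves the LCP, but that problem is in general nonconvex. Sufficient LCPs can be solved by interior-point methods in time polynomial in the input length and in a parameter called the handicap~\cite{KMNY,NV,MVV}.

A second line of work represents a given function by an optimization problem. Hempel, Goulart and Lygeros~\cite{HGL} obtain every continuous piecewise affine function from a parametric LP, whose size can be exponential. Polynomial-time algorithms on binary inputs can be compiled into LPs~\cite{ABTW}. Recent work on neural networks and virtual extended formulations gives exact polynomial-size representations of efficiently computable continuous piecewise linear functions; see~\cite{VEF} and the references therein. These results do not cover equilibrium correspondences, which can be set-valued and unbounded and may have no continuous selection.

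This paper determines exactly which LQ-GNEPs admit a convex QP reformulation. Two conditions are evidently necessary: the equilibrium sets must be convex, and so must the set of data for which an equilibrium exists. Our main result is that they are also sufficient (Theorem~\ref{thm:main}). The size of the QP is polynomial in the time needed to solve rational instances of the game (Theorem~\ref{thm:size}). The construction uses a linear system describing a continuous piecewise linear map together with the dual of that system. The first supplies bounds on the KKT variables, and the second charges a price for exceeding them. A bound becomes binding as soon as its price is positive, so continuous functions can reproduce the jumps of the equilibrium set.

In particular, all sufficient games have a convex reformulation, of polynomial size when the handicap is polynomially bounded. Moreover, the $\mathcal O(\rho)$ regularization error of~\cite{BT} becomes zero for small $\rho$. These are structural results. Our QP is much larger than that of~\cite{BT}, and we do not claim a faster solver.

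\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $[a]_+=\max\{a,0\}$. The vector of ones is $\mathbf 1$, and $B_j$ is the $j$th column of a matrix $B$. Vector inequalities hold componentwise.

\section{Problem Formulation and Preliminaries}

Each player $i\in[N]$ chooses a block $x_i$ of $x\in\rr^n$ to minimize
\[
J_i(x)=\tfrac12x^\T Q^{(i)}x+(c^{(i)})^\T x
\quad\text{subject to}\quad x\in\XX=\{x:Ax\le b,\ Ex=e\},
\]
where $A\in\rr^{m\times n}$ and $E\in\rr^{q\times n}$. The partial gradients $\nabla_{x_i}J_i$ form the pseudogradient $\phi(x)=Fx+f$.

\begin{assumption}
Each cost $J_i$ is convex in $x_i$.
\end{assumption}

A \emph{variational generalized Nash equilibrium} (v-GNE) is a point $x\in\XX$ with $\phi(x)^\T(x'-x)\ge0$ for all $x'\in\XX$. The assumption serves only to ensure that no player can profitably deviate from such a point. We regard $(F,A,E)$ as fixed and call
\[
\theta=(f,b,e)\in\rr^d,\qquad d=n+m+q,
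\]
the \emph{data}. Let $\lambda,\nu$ be the multipliers, let $s=b-Ax$, and put $w=(\lambda,s)\in\rr^{2m}$. The linear part of the KKT conditions is
\begin{equation}\label{eq:P}
C\begin{bmatrix}x\\ \nu\end{bmatrix}+Bw=\theta,\quad w\ge0,\qquad
C=\begin{bmatrix}-F&-E^\T\\A&0\\E&0\end{bmatrix},\quad
B=\begin{bmatrix}-A^\T&0\\0&I\\0&0\end{bmatrix}.
\end{equation}
Let $\PP(\theta)$ be the set of $(x,\nu,w)$ satisfying~\eqref{eq:P}. The positions of $\lambda_i$ and $s_i$ in $w$ form a \emph{pair}, and $\bar j$ denotes the partner of $j\in[2m]$. The set of KKT points is
\[
\KK(\theta)=\{(x,\nu,w)\in\PP(\theta):w_jw_{\bar j}=0\text{ for all }j\}.
\]
Its projection onto $x$ is the set of v-GNEs. We denote by $Z(\theta)$ the set of indices $j$ such that $w_j=0$ at every point of $\KK(\theta)$.

\subsection{Convex Reformulations}
The QP of~\cite{BT} is
\begin{equation}\label{eq:BT}
\min\ \tfrac12x^\T(F+F^\T)x+f^\T x+b^\T\lambda+e^\T\nu
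\quad\text{s.t.}\quad(x,\nu,w)\in\PP(\theta).
\end{equation}
Its objective equals $\lambda^\T s$ on $\PP(\theta)$, and is convex when the game is monotone, that is, when $F+F^\T\succeq0$. We keep its dependence on the data and allow auxiliary variables.

\begin{definition}\label{def:exact}
An \emph{exact convex reformulation} of $(F,A,E)$ is a problem
\begin{equation}\label{eq:general}
\min_u\ \tfrac12u^\T Wu+c(\theta)^\T u\quad\text{s.t.}\quad Gu\le\gamma(\theta)
\end{equation}
with fixed matrices $W\succeq0$ and $G$, affine maps $c$ and $\gamma$, and $x$ a subvector of $u$, such that for every $\theta\in\rr^d$ the $x$-parts of its optimal solutions are exactly the v-GNEs.
\end{definition}

The requirement that one program serve all real $\theta$ is essential. For a single instance, one could first solve the game and then write the answer into the program.

\section{Quadratic Programming Reformulation}

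Consider the following conditions on $(F,A,E)$:
\begin{itemize}
\item[(C1)] For every $\theta$, the set of v-GNEs is convex, possibly empty.
\item[(C2)] The set of $\theta$ for which a v-GNE exists is convex.
\end{itemize}
Both hold for monotone games. Section~\ref{sec:special} describes larger classes.

\begin{theorem}\label{thm:main}
For real matrices $(F,A,E)$, the following are equivalent.
\begin{enumerate}
\item[(i)] An exact convex reformulation exists.
\item[(ii)] Conditions (C1) and (C2) hold.
\item[(iii)] There is an exact convex reformulation with a rank-one Hessian whose constraints include~\eqref{eq:P}. It is feasible if and only if a v-GNE exists. In that case its optimal value is zero and its optimal solutions project onto $\KK(\theta)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:size}
There is a polynomial $\Pi$ with the following property. Let $(F,A,E)$ be rational, of encoding length $L$, and satisfy (C1) and (C2). Fix a deterministic algorithm that returns a v-GNE or reports that none exists. Let $T$ bound its running time on these matrices for all rational $\theta$ of encoding length at most $\Pi(L)$. Then a QP as in Theorem~\ref{thm:main}(iii) can be constructed from $(F,A,E)$ and $T$ in time polynomial in $L$ and $T$.
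\end{theorem}

We prove both theorems in Section~\ref{sec:proofs}, after describing the equilibrium sets and constructing the QP.

\subsection{Structure of the Equilibrium Sets}

\begin{lemma}\label{lem:structure}
Under (C1) and (C2), the following hold for every $\theta$.
\begin{enumerate}
\item[(a)] $\KK(\theta)$ is convex, and $Z(\theta)$ contains an index of every pair.
\item[(b)] If $\PP(\theta)$ is nonempty, so is $\KK(\theta)$.
\item[(c)] If $w_j$ is unbounded on $\KK(\theta)$, then $w_{\bar j}=0$ on all of $\PP(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $(x,\nu,w)$ and $(x',\nu',w')$ in $\KK(\theta)$. By (C1), each point $\hat x$ of the open segment between $x$ and $x'$ is a v-GNE, so $\phi(\hat x)^\T(x'-x)=0$. By continuity this also holds at the endpoints. The KKT conditions give $\phi(x)^\T(x'-x)=\lambda^\T s'$. Hence $\lambda^\T s'=0$, and likewise $(\lambda')^\T s=0$. Both claims follow.

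(b) A point of $\PP(\theta)$ is the midpoint of the two points obtained by replacing $w$ with $(2\lambda,0)$ and $(0,2s)$. These are KKT points for two data vectors whose midpoint is $\theta$. Now apply (C2).

(c) Suppose that a point of $\PP(\theta)$ has $w_{\bar j}=\epsilon>0$. Then $\PP(\theta-\epsilon B_{\bar j})$ is nonempty and, by (b), contains a KKT point. Adding $\epsilon$ to its entry $\bar j$ gives $(x',\nu',w')\in\PP(\theta)$ with $w'_{\bar j}>0$ and complementarity in all other pairs. Choose $(x,\nu,w)\in\KK(\theta)$ with $w_j>w'_j$, so that $w_{\bar j}=0$. The vector $z=w-w'$ satisfies $z_lz_{\bar l}\le0$ for all $l$, and $z_jz_{\bar j}<0$. Therefore
\[
(x-x',\nu-\nu',[z]_+)\quad\text{and}\quad(0,0,[-z]_+)
\]
both belong to $\KK(B[-z]_+)$. Their midpoint violates complementarity in the pair $\{j,\bar j\}$, contradicting (a).
\end{proof}

Next we compare the equilibrium sets for different data. Given a finite set $H=-H\subset\rr^d$, write $g\preceq\theta$ if $h^\T g>0$ implies $h^\T\theta>0$ for every $h\in H$.

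\begin{lemma}\label{lem:H}
There is a finite set $H=-H$ containing $0$ such that, for all $\theta$, all $(x,\nu,w)\in\KK(\theta)$ and all $j$:
\begin{enumerate}
\item[(a)] if $g\preceq\theta$ and $j\in Z(g)$, then $w_j\le\max\{h^\T\theta:h\in H,\ h^\T g=0\}$;
\item[(b)] if $w_j$ is bounded on $\KK(\theta)$, then $w_j\le\Delta\|\theta\|_\infty$, where $\Delta=\max_{h\in H}\|h\|_1$.
\end{enumerate}
For rational matrices one may take $H=\{h\in\mathbb Z^d:\|h\|_1\le\Delta\}$, where $\log_2\Delta$ is a fixed polynomial in $L$. In this case, if $g$ is integral and $j\notin Z(g)$, some point of $\KK(g)$ has $w_j\ge1/\Delta$.
\end{lemma}

\begin{proof}
Let $I\subset[2m]$ contain exactly one index of each pair, and let $\KK_I(\theta)$ be the part of $\PP(\theta)$ on which $w$ vanishes outside $I$. These sets cover $\KK(\theta)$ and are contained in it. By Farkas' lemma, $\KK_I(\theta)$ is nonempty if and only if $h^\T\theta\ge0$ on the cone
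\[
\mathcal D_I=\{h:C^\T h=0,\ B_l^\T h\ge0\text{ for }l\in I\}.
\]
In that case LP duality gives, for $j\in I$,
\begin{equation}\label{eq:sup}
\sup_{\KK_I(\theta)}w_j=\inf\{h^\T\theta:h\in\mathcal D_I,\ B_j^\T h\ge1\}.
\end{equation}
The polyhedron on the right is $\operatorname{conv}(H_{Ij})+\mathcal D_I$ for a finite, possibly empty, set $H_{Ij}$. Let $H$ consist of $0$, all sets $H_{Ij}$, finitely many generators of each $\mathcal D_I$, and their negatives.

Let the given point lie in $\KK_I(\theta)$. Both bounds are trivial if $j\notin I$, so assume $j\in I$. If $g\preceq\theta$, every generator of $\mathcal D_I$ has nonnegative inner product with $g$, so $\KK_I(g)$ is nonempty. If also $j\in Z(g)$, then~\eqref{eq:sup} at $g$ yields $h\in H_{Ij}$ with $h^\T g=0$. Applying~\eqref{eq:sup} at $\theta$ gives $w_j\le h^\T\theta$, which proves (a). In (b), boundedness implies that $H_{Ij}$ is nonempty, and any of its elements gives the bound.

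For rational matrices all these vectors can be chosen of encoding length polynomial in $L$~\cite[Theorem 10.2]{Sch}. Multiply each by a positive common denominator, and let $\Delta$ bound these denominators and the resulting $1$-norms. The inequalities $0\le w_j\le h^\T\theta$ survive this scaling, and enlarging $H$ preserves (a) and (b). Finally, for integral data a positive value of~\eqref{eq:sup} is either infinite, or attained and at least $1/\Delta$.
\end{proof}

\subsection{Piecewise Linear Networks}

For constants $c_1,\dots,c_k>0$, a \emph{gate} is the function
\begin{equation}\label{eq:gate}
\Gamma(a_1,\dots,a_k)=\max_{J\subseteq[k]}\frac{\sum_{l\in J}c_la_l}{1+\sum_{l\in J}c_l}.
\end{equation}
It is nonnegative and $1$-Lipschitz in the maximum norm. A \emph{network} is a sequence of gates whose arguments are linear functions of $\theta$ and of earlier gate values. We write $v(\theta)$ for the vector of gate values, and call any linear function of $(\theta,v(\theta))$ a \emph{signal}.

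For $k=1$ and $c_1=1$ we have $\Gamma(2a)=[a]_+$. Thus networks can form maxima, minima and absolute values of signals, and any nonnegative signal can be made a gate value. Gates with $k>1$ are used only for a division in the Appendix.

The next lemma relaxes each gate to its epigraph, as in~\cite[Proposition 3.3]{HL}. It then forces equality by rapidly decreasing weights, a device used by Mehta~\cite{Mehta}.

\begin{lemma}\label{lem:network}
For every network there are matrices $U,U_0,V$ and a vector $\omega\ge\mathbf1$ such that
$Y(\theta)=\{y:Uy+U_0z\ge V\theta\text{ for some }z\}$ contains $v(\theta)$ and
\begin{equation}\label{eq:sharp}
\omega^\T(y-v(\theta))\ge\|y-v(\theta)\|_1\qquad\text{for all }y\in Y(\theta).
\end{equation}
For a rational network they are computable in polynomial time.
\end{lemma}

\begin{proof}
Clearing denominators in~\eqref{eq:gate} shows that $y_i\ge\Gamma(a)$ is equivalent to $y_i\ge\sum_lc_l[a_l-y_i]_+$. For each gate we therefore impose
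\[
z_{il}\ge0,\qquad z_{il}\ge a_l-y_i,\qquad y_i\ge\sum_lc_lz_{il},
\]
where earlier gate values in $a_l$ are replaced by entries of $y$. Then $v(\theta)\in Y(\theta)$.

Let $R$ be the number of gates, and let $\beta$ bound the absolute coefficients in their arguments. For $y\in Y(\theta)$ put $\delta=y-v(\theta)$. The Lipschitz property gives $\delta_i\ge-\beta\sum_{l<i}|\delta_l|$, and hence
$\delta_i\ge|\delta_i|-2\beta\sum_{l<i}|\delta_l|$.
Multiply by $\omega_i=(1+2\beta)^{R-i}$ and sum over $i$. Since $\omega_l-2\beta\sum_{i>l}\omega_i=1$, we obtain~\eqref{eq:sharp}.
\end{proof}

We need a network that indicates which bounds of Lemma~\ref{lem:H}(a) apply at $\theta$. From now on, $H$ and $\Delta$ are as in that lemma.

\begin{definition}\label{def:locator}
A \emph{locator} is a network whose gate values include $\|\theta\|_\infty$ and quantities $r_k$, $\pi_{kj}$, for $k\in[K]$ and $j\in[2m]$, with the following property. For each $\theta$ there are $a_k\ge0$ and $g_k\in\rr^d$ such that:
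\begin{itemize}
\item[(L1)] if $a_k>0$, then $g_k\preceq\theta$, and $h^\T\theta\le r_k$ for all $h\in H$ with $h^\T g_k=0$;
\item[(L2)] if $\theta\ne0$, some $k$ has $a_k>0$ and $r_k=0$;
\item[(L3)] $\pi_{kj}=a_k$ for $j\in Z(g_k)$, and $\pi_{kj}=0$ otherwise.
\end{itemize}
\end{definition}

A locator always exists. Choose one vector $g_k$ for each realizable sign pattern $(\operatorname{sign}h^\T g)_{h\in H}$, put
\begin{equation}\label{eq:biglocator}
\begin{aligned}
a_k&=\min\bigl(\{\|\theta\|_\infty\}\cup\{[h^\T\theta]_+:h\in H,\ h^\T g_k>0\}\bigr),\\
r_k&=\max\{h^\T\theta:h\in H,\ h^\T g_k=0\},
\end{aligned}
\end{equation}
and define $\pi_{kj}$ by (L3). Property (L1) is immediate, and the sign pattern of $\theta$ gives (L2). This locator can be exponentially large. A smaller one is constructed in the proof of Theorem~\ref{thm:size}.

\subsection{The Quadratic Program}

Apply Lemma~\ref{lem:network} to a locator. For a vector $y$ indexed by the gates, let $y[r_k]$ and $y[\pi_{kj}]$ denote its entries at the indicated gates. Consider the following QP in the variables $x,\nu,w,y,z,t,\eta,p,\zeta$:
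\begin{subequations}\label{eq:QP}
\begin{align}
\min\quad&\Phi=t^2+\theta^\T(\zeta-V^\T\eta)\\
\text{s.t.}\quad&(x,\nu,w)\in\PP(\theta)\label{eq:QPa}\\
&Uy+U_0z\ge V\theta,\qquad t=\omega^\T y\label{eq:QPb}\\
&U^\T\eta=t\omega-p,\quad U_0^\T\eta=0,\quad\eta\ge0,\quad0\le p\le t\mathbf1\label{eq:QPc}\\
&C^\T\zeta=0,\qquad B^\T\zeta\ge0\label{eq:QPd}\\
&w_j\le y[r_k]+\Delta\,p[\pi_{kj}]+B_{\bar j}^\T\zeta,\qquad k\in[K],\ j\in[2m].\label{eq:QPe}
\end{align}
\end{subequations}
It has the form~\eqref{eq:general} with a rank-one Hessian. The variables $y$ evaluate the bounds $r_k$. The dual variables $\eta$ charge the price $\pi_{kj}$ for exceeding them, although this price is nonlinear in $\theta$. The vector $\zeta$ accounts for unbounded equilibrium sets.

\begin{lemma}\label{lem:QP}
Assume (C1) and (C2). If no v-GNE exists, then~\eqref{eq:QP} is infeasible. Otherwise its optimal value is zero and its optimal solutions project onto $\KK(\theta)$.
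\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:structure}(b). Put $v=v(\theta)$ and $\tau=\omega^\T v$. Since $v\ge0$ and one gate equals $\|\theta\|_\infty$, we have $\tau\ge\|\theta\|_\infty$. Every feasible point satisfies
\[
t\ge\tau+\|y-v\|_1,\qquad
\theta^\T V^\T\eta\le t\tau-p^\T v,\qquad
\theta^\T\zeta=w^\T B^\T\zeta.
\]
The first relation is~\eqref{eq:sharp}. The second follows from $v\in Y(\theta)$ and~\eqref{eq:QPc}, and the third from~\eqref{eq:P} and~\eqref{eq:QPd}. Consequently,
\begin{equation}\label{eq:lower}
\Phi\ge t(t-\tau)+p^\T v+w^\T B^\T\zeta,
\end{equation}
and all three terms are nonnegative.

Suppose that $\Phi=0$. Then $t=\tau$, $y=v$, $p^\T v=0$ and $w^\T B^\T\zeta=0$. We claim that each pair has an index $j$ with $w_j\le B_{\bar j}^\T\zeta$. If $\theta=0$, then $t=0$ and $y=p=0$, so this is~\eqref{eq:QPe}. If $\theta\ne0$, take $k$ from (L2). By Lemma~\ref{lem:structure}(a) the pair has an index $j\in Z(g_k)$. Then $\pi_{kj}>0$, so $p[\pi_{kj}]=0$. Also $y[r_k]=0$, and~\eqref{eq:QPe} again gives the claim. It follows that
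\[
0\le w_jw_{\bar j}\le w_{\bar j}B_{\bar j}^\T\zeta=0.
\]
Thus $(x,\nu,w)\in\KK(\theta)$.

Conversely, let $(x,\nu,w)\in\KK(\theta)$. We extend it to a feasible point with $\Phi=0$. Take $y=v$, a corresponding $z$, and $t=\tau$. Set $p_i=\tau$ if $v_i=0$ and $p_i=0$ otherwise. By~\eqref{eq:sharp} and $\|p\|_\infty\le\tau$, the linear function with coefficient vector $\tau\omega-p$ attains its minimum over $Y(\theta)$ at $v$, with value $\tau^2$. LP duality gives $\eta$ satisfying~\eqref{eq:QPc} and $\theta^\T V^\T\eta=\tau^2$.

If $w_j$ is unbounded on $\KK(\theta)$, then $\max_{\PP(\theta)}w_{\bar j}=0$ by Lemma~\ref{lem:structure}(c). LP duality gives $\zeta^j$ satisfying~\eqref{eq:QPd}, with $\theta^\T\zeta^j=0$ and $B_{\bar j}^\T\zeta^j\ge1$. Let $\zeta=\sum_jw_j\zeta^j$, summing over these indices. Then $\Phi=0$.

It remains to check~\eqref{eq:QPe}, whose three right-hand terms are nonnegative. If $\pi_{kj}>0$, then $w_j\le r_k$ by (L1), (L3) and Lemma~\ref{lem:H}(a). If $\pi_{kj}=0$ and $w_j$ is bounded on $\KK(\theta)$, then $w_j\le\Delta\tau=\Delta p[\pi_{kj}]$ by Lemma~\ref{lem:H}(b). In the remaining case $w_j\le B_{\bar j}^\T\zeta$ by the choice of $\zeta$.
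\end{proof}

\subsection{Existence and Size of the Reformulation}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:QP}, with the locator~\eqref{eq:biglocator}, shows that (ii) implies (iii). Clearly (iii) implies (i). Assume (i). The optimal set of a convex QP is convex, which gives (C1). Moreover,~\eqref{eq:general} has an optimal solution if and only if there are $u,u',\mu$ with
\[
Gu\le\gamma(\theta),\qquad Wu'+c(\theta)+G^\T\mu=0,\qquad\mu\ge0.
\]
Necessity follows from the KKT conditions. Conversely, this system makes the QP feasible and bounded below, so the minimum is attained by the Frank--Wolfe theorem. The system is jointly affine in $(u,u',\mu,\theta)$, which gives (C2).
\end{proof}

For the size bound, we say that a network \emph{stores} a bit string with \emph{amplitude} $a$ if $a\ge0$ is a signal and $a$ times each bit is a signal. The string may depend on $\theta$. When $a=0$, all these signals vanish and the string is immaterial. Negation and conjunction of stored bits are implemented by $\sigma\mapsto a-\sigma$ and $(\sigma,\sigma')\mapsto\min\{\sigma,\sigma'\}$. Hence a Boolean circuit can be applied to a stored string by a network of proportional size.

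\begin{lemma}\label{lem:small}
Let $\Delta\ge1$ be an integer and $H=\{h\in\mathbb Z^d:\|h\|_1\le\Delta\}$. In time polynomial in $d$ and $\log(2\Delta)$, one can construct a network that stores integer vectors $g_k$ with amplitudes $a_k$ and has signals $r_k\ge0$, such that (L1) and (L2) hold for all $\theta\in\rr^d$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Take $H$ and $\Delta$ from the rational case of Lemma~\ref{lem:H}, and put $\epsilon=1/(2\Delta)$. We first show how to compute $Z(g)$ for an integer vector $g$. Run the given algorithm on $g-\epsilon B_j$. If it returns a v-GNE, find multipliers by linear programming. We claim that $j\notin Z(g)$ if and only if this produces a KKT point with $w_{\bar j}=0$.

If it does, adding $\epsilon$ to $w_j$ gives a point of $\KK(g)$ with $w_j>0$. Conversely, if $j\notin Z(g)$, Lemma~\ref{lem:H} gives a point of $\KK(g)$ with $w_j>\epsilon$. Subtracting $\epsilon$ shows that $j\notin Z(g-\epsilon B_j)$. By Lemma~\ref{lem:structure}(a), every point of the nonempty set $\KK(g-\epsilon B_j)$ has $w_{\bar j}=0$. This proves the claim.

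The vectors $g_k$ in Lemma~\ref{lem:small} have encoding length polynomial in $L$, and so do the vectors $g_k-\epsilon B_j$. Let $\Pi(L)$ bound the latter lengths. The standard simulation of algorithms by circuits~\cite[Chapter 6]{AB} produces, in time polynomial in $L$ and $T$, a Boolean circuit computing the indicator vector of $Z(g_k)$. Applied to the stored vector $g_k$, it gives the signals $\pi_{kj}$ in (L3). After adding gates for $\|\theta\|_\infty$, $r_k$ and $\pi_{kj}$, we have a locator. Lemmas~\ref{lem:network} and~\ref{lem:QP} complete the proof.
\end{proof}

Rational convex QPs can be solved exactly in polynomial time~\cite{KTK}, so Theorem~\ref{thm:size} has a converse.

\begin{corollary}\label{cor:iff}
For any class of rational triples satisfying (C1) and (C2), exact convex reformulations can be constructed in polynomial time if and only if there is a polynomial-time algorithm that, given a triple in the class and rational data, finds a v-GNE or reports that none exists.
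\end{corollary}

\section{Solution Methods}

Problem~\eqref{eq:QP} can be passed to any convex QP method. For methods that require a positive definite Hessian, one adds $\frac\rho2\|u\|_2^2$, where $u$ collects all the variables. For~\eqref{eq:BT}, regularization gives an $\mathcal O(\rho)$-approximate equilibrium~\cite[Proposition 4.1]{BT}, and the error can be nonzero for every $\rho>0$. For example, take $\phi(x)=x+1$ and the constraint $x\ge-1$. Then $\lambda=s=x+1$, and the regularized objective has derivative $-\rho$ at the unique equilibrium $x=-1$.

For~\eqref{eq:QP}, regularization is exact, as it is for linear programs~\cite{MM}.

\begin{proposition}\label{prop:reg}
Assume (C1) and (C2), and fix $\theta$ for which a v-GNE exists. There is $\rho_0>0$, depending on $\theta$, such that for $0<\rho<\rho_0$ the unique minimizer of $\Phi+\frac\rho2\|u\|_2^2$ subject to~\eqref{eq:QPa}--\eqref{eq:QPe} yields an exact v-GNE.
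\end{proposition}

\begin{proof}
If $\theta=0$, the minimizer is $u=0$, which is a KKT point of the game. Otherwise $\tau>0$. The function $\ell=\Phi-(t-\tau)^2$ is affine in $u$, and~\eqref{eq:lower} gives $\ell\ge\tau(t-\tau)\ge0$ on the feasible set. Hence the optimal set of~\eqref{eq:QP} is the part of the feasible set where $\ell\le0$.

Let $\delta(u)$ be the distance to the optimal set, and let $u^\circ$ be its element of least norm. Hoffman's error bound~\cite{Hof} gives $\sigma>0$ with $\Phi\ge\ell\ge\sigma\delta(u)$ at all feasible points. Since $\|u\|_2\ge\|u^\circ\|_2-\delta(u)$,
\[
\Phi+\tfrac\rho2\|u\|_2^2\ge\tfrac\rho2\|u^\circ\|_2^2+(\sigma-\rho\|u^\circ\|_2)\,\delta(u).
\]
Thus $u^\circ$ is the minimizer whenever $\rho\|u^\circ\|_2<\sigma$.
\end{proof}

\section{Special Classes of Linear-Quadratic GNEPs}\label{sec:special}

\subsection{Sufficient Games}

In two common cases the KKT conditions reduce to an LCP $0\le z\perp Mz+q_0\ge0$, where $q_0$ is a surjective linear function of $\theta$. If $A=-I$ and $q=0$, then $M=F$. If $F$ and $EF^{-1}E^\T$ are invertible, eliminating $x$ and $\nu$ as in~\cite[Section 5]{BT} gives
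\[
M=A\bigl(F^{-1}-F^{-1}E^\T(EF^{-1}E^\T)^{-1}EF^{-1}\bigr)A^\T,
\]
which is $AF^{-1}A^\T$ when $q=0$. In both cases $\KK(\theta)$ is an affine image of the solution set of the LCP.

A matrix $M$ is \emph{column sufficient} if $z_i(Mz)_i\le0$ for all $i$ forces all these products to vanish. It is \emph{sufficient} if $M$ and $M^\T$ are column sufficient. Its \emph{handicap} is the least $\kappa\ge0$ such that
\[
z^\T Mz+4\kappa\sum_i[z_i(Mz)_i]_+\ge0\qquad\text{for all }z.
\]
The \emph{optimized handicap} $\kappa^\star$ is the infimum of the handicaps of $DM$ over positive diagonal matrices $D$. Monotone matrices have handicap zero.

\begin{corollary}\label{cor:sufficient}
In either case above, if $M$ is sufficient, the game has an exact convex reformulation. For rational matrices and a given bound $\kappa\ge\max\{1,\kappa^\star\}$, it can be constructed in time polynomial in $L$ and $\kappa$.
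\end{corollary}

\begin{proof}
A sufficient LCP has a convex solution set and is solvable whenever it is feasible~\cite{CPV}. This gives (C1) and (C2). By~\cite[Theorem 1.5]{NV}, one can solve a rational sufficient LCP, or certify infeasibility, in time polynomial in its encoding length and in $\kappa$. Apply Theorems~\ref{thm:main} and~\ref{thm:size}.
\end{proof}

By Corollary~\ref{cor:iff}, removing the dependence on $\kappa$ is equivalent to solving sufficient LCPs in polynomial time. We do not resolve that question.

The following game shows that Corollary~\ref{cor:sufficient} goes beyond both diagonal scaling and representations of continuous functions. Two players choose $y,z\in\rr^2_+$, and
\[
F=\begin{bmatrix}0&P\\-R^\T&0\end{bmatrix},\qquad
P=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad
R=\begin{bmatrix}3&1\\1&1\end{bmatrix}.
\]
To check sufficiency, take arbitrary $y,z\in\rr^2$ with $y_i(Pz)_i\le0\le z_i(R^\T y)_i$ for $i=1,2$. There is $z'$ such that $(z',Rz')$ has the same signs as $(z,Pz)$, because the corresponding four lines in the plane occur in the same order. Then $y^\T Rz'$ is both a sum of nonpositive terms and a sum of nonnegative terms, so all the products vanish. Exchanging $P$ and $R$ and replacing $y$ by $-y$ treats $F^\T$.

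If $DF$ were monotone for a positive diagonal $D$, its zero diagonal would make it skew-symmetric. Then $P$ and $R$ would differ by row and column scalings. This is impossible, since the ratio $P_{11}P_{22}/(P_{12}P_{21})$ is $2$ and the same ratio for $R$ is $3$.

Finally, take $f=(-1,1,\alpha,1)$ with $\alpha>0$. The KKT conditions give $y=(\min\{\alpha/3,1\},0)$ and $2z_1+z_2=1$. They force $z=(\frac12,0)$ for $\alpha<3$ and $z=(0,1)$ for $\alpha>3$. Hence no continuous selection of equilibria exists.

\subsection{A Game That Requires the Quadratic Term}

\begin{proposition}\label{prop:rank}
The monotone game with $F=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, $A=-I$ and $q=0$ has no exact convex reformulation with $W=0$.
\end{proposition}

\begin{proof}
We use the following sensitivity theorem~\cite[Theorem 10.5]{Sch}. If two solvable LPs differ only in their right-hand sides, each solution of one is within a constant times that difference of a solution of the other. The constant depends only on the constraint matrix.

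Fix $b=0$. A v-GNE exists for every $f\in\rr^2$. Suppose that an exact reformulation minimizes $(c_0+Kf)^\T u$ over $\Omega(f)=\{u:Gu\le\gamma(f)\}$. Every $r$ with $Gr\le0$ satisfies $(c_0+Kf)^\T r\ge0$ for all $f$, so $K^\T r=0$. Thus $K^\T\Omega(0)$ is bounded. Since $\frac12\Omega(f)+\frac12\Omega(-f)\subseteq\Omega(0)$, the sets $K^\T\Omega(f)$ have uniformly bounded diameters.

For $\alpha>0$, let $f^+=(-\alpha-1,-\alpha)$ and $f^-=(-\alpha,-\alpha-1)$. The unique v-GNEs are $(\alpha+1,0)$ and $(0,\alpha+1)$. Let $u^\pm$ be corresponding optimal solutions. Sensitivity with zero objective puts $u^+$ at distance $\mathcal O(1)$ from $\Omega(f^-)$. Therefore $\|K^\T(u^+-u^-)\|=\mathcal O(1)$ as $\alpha\to\infty$.

Now $u^\pm$ solves
\[
\min\{c_0^\T u:u\in\Omega(f^\pm),\ K^\T u=K^\T u^\pm\},
\]
and every solution of this LP is optimal for the reformulation at $f^\pm$. The right-hand sides of the two LPs differ by $\mathcal O(1)$. Hence the two v-GNEs are at distance $\mathcal O(1)$, a contradiction.
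\end{proof}

\section{Game-Theoretic MPC}

In the linear MPC problem of~\cite[Section 6]{BT}, the models, weights and horizon determine $(F,A,E)$. The vector $\theta$ is affine in the initial states, the set-points and the previous input. Under (C1) and (C2), substituting this dependence into~\eqref{eq:QP} gives a convex multiparametric QP that is constructed once, offline. It is feasible exactly at the parameters where the game has a v-GNE, and its optimal solutions give all the variational equilibrium input sequences. Thus the control law of such a game, monotone or not, is also the control law of a single convex optimizer.

\section{Conclusions}

An LQ-GNEP has an exact convex QP reformulation if and only if its equilibrium sets and its set of solvable data are convex. One squared variable suffices and is sometimes necessary, and small regularizations are exact. For rational matrices, constructing the QP is polynomially equivalent to finding an equilibrium. Our polynomial-size construction encodes an equilibrium solver and uses large coefficients. Finding reformulations of practical size for non-monotone sufficient games remains open.

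\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}

We implement a continuous version of the Frank--Tardos decomposition~\cite{FT}. Bits are extracted at several shifted points, as in~\cite{DGP,Mehta}. The aim is close to that of the simulations of continuous functions discussed in~\cite{VEF}, but we need the specific outputs (L1) and (L2), so we give the full argument. Auxiliary symbols in this appendix are local to it.

\paragraph{Operations on stored integers.}
An amplitude $a$ can be multiplied by a positive constant. It can also be lowered to any signal $\mu\in[0,a]$ by taking the minimum of $\mu$ and each bit signal. If an integer $u$ is stored in two's complement with amplitude $\mu$, then $\mu u$ is a linear combination of its bit signals.

Suppose that $D\ge1$ and that $D-1=\sum_l2^lb_l$ is stored with amplitude $\mu$. The gate~\eqref{eq:gate} with constants $2^l$ and arguments $\mu b_l$ attains its maximum at $J=\{l:b_l=1\}$, with value $\mu-\mu/D$. We can therefore lower the amplitude to $\mu/D$ and form the signal $\mu u/D$.

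\paragraph{Constants.}
Let $\bar D=2^{d^2}(2\Delta)^d$ and $\Lambda=\Delta\bar D+1$. Given a rational $\hat\xi\in\rr^d$, the algorithm of~\cite[Proposition 1.39]{LLL} finds in polynomial time an integer $D\in[1,\bar D]$ and $u\in\mathbb Z^d$ with $\|D\hat\xi-u\|_\infty\le1/(2\Delta)$. Let $P$ be the least integer such that $\delta=2^{-P}<1/(4\Delta\bar D)$.

\paragraph{Invariants.}
The network has $d$ rounds. After $\ell$ rounds it has a vector of signals $\xi$, with $t=\|\xi\|_\infty$. It also stores $S=(\ell+1)(d+1)$ integer vectors $g_\sigma$ with amplitudes $a_\sigma$. We maintain the following properties.
\begin{itemize}
\item[(I1)] $\xi$ has at most $d-\ell$ nonzero entries.
\item[(I2)] If $a_\sigma>0$, then $g_\sigma\preceq\theta$, and $h^\T\theta=h^\T\xi$ for all $h\in H$ with $h^\T g_\sigma=0$.
\item[(I3)] At least $d+1$ indices satisfy $a_\sigma\ge2t$.
\end{itemize}
Initially $\xi=\theta$, $g_\sigma=0$ and $a_\sigma=2\|\theta\|_\infty$. Each round has four steps. If $t=0$, all new amplitudes and the new $\xi$ defined below vanish, and the invariants hold trivially. In verifying the steps we therefore assume $t>0$.

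\paragraph{Step 1: reading $\xi/t$.}
For $\sigma\in[S]$ and $i\in[d]$, form the signals
\[
c_{\sigma i0}=\xi_i+\sigma\delta t/S,\qquad
c_{\sigma i,l+1}=|c_{\sigma il}|-2^{-l}t\quad(0\le l\le P).
\]
By induction $|c_{\sigma il}|\le2^{1-l}t$. If $c_{\sigma i0},\dots,c_{\sigma iP}$ are nonzero, with signs $s_0,\dots,s_P$, unwinding the recursion gives
\begin{equation}\label{eq:read}
\Bigl|\xi_i/t-\sum_{l=0}^Ps_0\cdots s_l2^{-l}\Bigr|\le2\delta.
\end{equation}
Put
\[
\alpha_\sigma=\min\Bigl\{a_\sigma,\ \frac{4S}{\delta}\min_{i\in[d],\,0\le l\le P}|c_{\sigma il}|\Bigr\}.
\]
The signals $\min\{\alpha_\sigma,(4S/\delta)[c_{\sigma il}]_+\}$ store the signs with amplitude $\alpha_\sigma$. We also make a copy of $g_\sigma$ with this amplitude.

Each $c_{\sigma il}$ differs from $\pm c_{\sigma i0}$ by an integer multiple of $\delta t$. For fixed $i$, at most one $\sigma$ puts $c_{\sigma i0}$ at distance less than $\delta t/(2S)$ from $\delta t\mathbb Z$. This excludes at most $d$ indices in total. By (I3), some $\sigma$ has $\alpha_\sigma\ge2t$.

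\paragraph{Step 2: Diophantine approximation.}
Apply a circuit for the algorithm of~\cite{LLL} to the estimate in~\eqref{eq:read}. When $\alpha_\sigma>0$, it gives $D_\sigma\in[1,\bar D]$ and $u_\sigma\in\mathbb Z^d$ with
\begin{equation}\label{eq:dio}
\|D_\sigma\xi/t-u_\sigma\|_\infty\le2\delta\bar D+\frac1{2\Delta}<\frac1\Delta.
\end{equation}
Integrality has three consequences. First, $\|u_\sigma\|_\infty\le\bar D$, so $|h^\T u_\sigma|<\Lambda$ for $h\in H$. Second, $h^\T u_\sigma>0$ implies $h^\T\xi>0$ for $h\in H$. Third,
\begin{equation}\label{eq:support}
(u_\sigma)_i/D_\sigma=\xi_i/t\qquad\text{whenever }\xi_i\in\{0,t,-t\}.
\end{equation}
Store $\hat g_\sigma=\Lambda g_\sigma+u_\sigma$ with amplitude $\alpha_\sigma$. If $h\in H$ and $h^\T\hat g_\sigma>0$, then either $h^\T g_\sigma>0$, or $h^\T g_\sigma=0$ and $h^\T u_\sigma>0$. In both cases (I2) gives $h^\T\theta>0$. Thus, for $\alpha_\sigma>0$ and $h\in H$,
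\begin{equation}\label{eq:extend}
\hat g_\sigma\preceq\theta,\qquad
h^\T\hat g_\sigma=0\ \Longrightarrow\ h^\T g_\sigma=h^\T u_\sigma=0.
\end{equation}

\paragraph{Step 3: updating $\xi$.}
Define successively
\[
\mu_\sigma=\min\Bigl\{[\alpha_\sigma-t]_+,\ t-\sum_{\sigma'<\sigma}\mu_{\sigma'}\Bigr\},
\qquad
\xi^+=\xi-\sum_\sigma\mu_\sigma\frac{u_\sigma}{D_\sigma}.
\]
We have $0\le\mu_\sigma\le\alpha_\sigma$, so $\xi^+$ can be formed by the operations above. Since some $\alpha_\sigma\ge2t$, the weights $\mu_\sigma$ sum to $t$. By~\eqref{eq:dio}, $\|\xi^+\|_\infty\le t$. By~\eqref{eq:support}, $\xi_i^+=0$ whenever $\xi_i\in\{0,t,-t\}$. The support therefore shrinks, which proves (I1) for the next round.

\paragraph{Step 4: merging.}
Let $S^+=S+d+1$. For $k\in[S^+]$, set
\[
\begin{aligned}
I_k&=\{\sigma:\alpha_\sigma>kt/S^+\},&
g_k^+&=\sum_{\sigma\in I_k}\hat g_\sigma,\\
\bar a_k&=\min_\sigma|\alpha_\sigma-kt/S^+|,\quad&
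a_k^+&=4S^+\bar a_k.
\end{aligned}
\]
For a bit signal $\beta$ of $\hat g_\sigma$, the signal
$\min\{\bar a_k,[\alpha_\sigma-kt/S^+]_+,\beta\}$
is $\bar a_k$ times that bit if $\sigma\in I_k$, and zero otherwise. An addition circuit followed by rescaling thus stores $g_k^+$ with amplitude $a_k^+$.

Each $\alpha_\sigma$ is at distance less than $t/(2S^+)$ from at most one threshold $kt/S^+$. Hence at least $d+1$ indices satisfy
\begin{equation}\label{eq:positive}
a_k^+\ge2t\ge2\|\xi^+\|_\infty,
\end{equation}
which proves (I3).

For (I2), note that $I_k$ contains only indices with $\alpha_\sigma>0$. It contains every index with $\mu_\sigma>0$, and so is nonempty. By~\eqref{eq:extend}, for $h\in H$ each term $h^\T\hat g_\sigma$ with $\sigma\in I_k$ is zero or has the sign of $h^\T\theta$. Hence $g_k^+\preceq\theta$. If $h^\T g_k^+=0$, all these terms vanish, and~\eqref{eq:extend} gives $h^\T g_\sigma=h^\T u_\sigma=0$ for all $\sigma\in I_k$. It follows that $h^\T\theta=h^\T\xi=h^\T\xi^+$.

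\paragraph{Output and size.}
Output all the vectors $g_\sigma$ and amplitudes $a_\sigma$ for $\ell=0,\dots,d$, each with the signal $r=\Delta\|\xi\|_\infty$ of the same round. Property (L1) follows from (I2). If $\theta\ne0$, then by (I1) there is a first round that produces $\xi^+=0$. In that round $t>0$, and~\eqref{eq:positive} gives (L2).

There are $\mathcal O(d^3)$ output vectors. Since
$\|g_k^+\|_\infty\le S(\Lambda\max_\sigma\|g_\sigma\|_\infty+\bar D)$,
their entries need $\mathcal O(d\log(d\Lambda))$ bits. All circuits and constants therefore have size polynomial in $d$ and $\log(2\Delta)$, and can be generated within such a time bound.
\hfill$\blacksquare$

\end{document}
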